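# Worst-Case Bounds for Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the best possible bounds for Validation (the hold-out estimate) when each of $k$ parts of the sample, all of size $m$, is used as the test set in turn. Over all algorithms and all losses in $[0,1]$, the largest mean squared error falls from $\frac1{4m}$ to $\frac1{4m}\big(\frac1k+\frac{k-1}{k}\cdot\frac2e+o(1)\big)$, and this constant is optimal. The largest mean absolute error is asymptotically unchanged. The reliability gets worse, so the exact sample size tables for Validation cease to be valid. For large samples and many parts, a small probability of failure grows by a factor between $e^\gamma=1.78\ldots$ and $e$.

**Keywords:** model assessment, hold-out estimate, cross-validation, infinitely divisible distributions, mean absolute deviation

## 1. Introduction

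Jaworski [6] found the best possible bound on the probability that Validation with the 0-1 loss misses the generalization error by more than $\varepsilon$. He also tabulated the necessary test sizes. His bound assumes nothing about the algorithm. We keep this generality, let the training and test parts exchange roles, and average the results.

By convexity, averaging cannot increase an absolute moment of order at least one [3]. Some algorithms gain only a constant factor in mean square [9]. If the gain is measured against an algorithm's own hold-out variance, some gain nothing [3, 12]. These results do not say whether the *worst-case* bound improves. Nor do they say whether the exact tables survive, since a tail probability is not a convex criterion.

Our main result, Theorem 4.1, shows that the worst-case mean squared error does improve, and gives the optimal constant for every $k$. For two halves the factor is $\frac12+\frac1e$. Theorems 5.1 and 5.2 show that the tables do not survive.

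Section 2 fixes the notation. Section 3 proves the inequality behind the constant $2/e$. Section 4 treats the mean squared error and Section 5 the reliability. Earlier work is discussed further in Section 6.

## 2. The basic definitions

Let $\rho$ be a probability measure on $Z=X\times Y$ and let $V:Y\times Y\to[0,1]$ be a *loss function*. A classifier $f:X\to Y$ has *generalization error* $\mathcal E(f)=\int V(y,f(x))\,d\rho$. Its *empirical error* $\mathcal E_{\mathbf z}(f)$ is its mean loss on the sample $\mathbf z$.

We cut $km$ independent draws from $\rho$ into consecutive *parts* $\mathbf z_1,\dots,\mathbf z_k$ of length $m$, where $k\ge2$. As in [6], an *algorithm* is any (measurable) map from sequences of examples to classifiers. Let $f_j$ be its output on the sample with $\mathbf z_j$ deleted, and put
$$\Delta_j=\mathcal E(f_j)-\mathcal E_{\mathbf z_j}(f_j),\qquad \Delta=\frac1k\sum_{j=1}^k\Delta_j .$$
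Thus $\Delta_j$ is the error of a single Validation. The average $\Delta$ is the error of *Cross-Validation* for the classifier that uses one of $f_1,\dots,f_k$ at random [3].

Suprema involving $\Delta$ are taken over all $Z$, $\rho$, $V$ and algorithms. For a single Validation, $\sup E\Delta_j^2=\frac1{4m}$. We write $s_+=\max(s,0)$. The letter $G$ denotes a standard normal variable, and $Q(t)=\mathrm P(G>t)$.

## 3. Optimal bound for the mean deviation

An infinitely divisible variable $S$ with mean zero and finite variance corresponds to a finite measure $K$ on $\mathbb R$ through Kolmogorov's formula
$$Ee^{itS}=\exp\int\frac{e^{itx}-1-itx}{x^2}\,dK(x).$$
Its cumulant of order $n\ge2$ is $\int x^{n-2}dK$. We use the standard identity
$$E\,Sh(S)=\int E\,\frac{h(S+x)-h(S)}{x}\,dK(x), \tag{1}$$
where the quotient means $h'(S)$ at $x=0$ (see [1]).

Let $W$ be the supremum of $(ES_+)^2/ES^2$ over all such $S\neq0$. The centred Poisson variable with parameter $\frac12$ gives $W\ge\frac1{2e}>0.1839$. We shall show that $W=\frac1{2e}$.

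**Lemma 3.1.** The supremum is attained. Scale any maximizer so that $ES_+=ES^2=W$, and put $R=-S$, $q=\mathrm P(R>0)$, $p=1-q$ and
$$\psi(s)=E(R-s)_+-W+qs-\tfrac12s^2 .$$
Then every $x\in\{0\}\cup\operatorname{supp}K$ satisfies
$$\psi(x)=0,\qquad \mathrm P(R>x)=\mathrm P(R\ge x)=q-x,\qquad \psi(s)\ge-\tfrac12(s-x)^2\ \text{ for all } s. \tag{2}$$
In particular, $\operatorname{supp}K\subset[-p,q]$.

**Proof:**
Let $J(K)=ES_+-\frac12K(\mathbb R)$. Optimizing the scale shows that $\sup J=W/2$, and that the maximizers of $J$ are the scaled maximizers of the ratio.

A maximizing sequence has bounded mass, hence a vaguely convergent subsequence. The integrand in Kolmogorov's formula vanishes at infinity, so the laws converge. The values $ES_+$ converge by uniform integrability, and the mass can only drop. Thus the limit is a maximizer.

Adding mass $\theta x^2$ at $x\ne0$ adds to $S$ a centred Poisson variable with jump $x$ and rate $\theta$. This changes $J$ by
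$$\theta\big(\psi(x)+x_+\mathrm P(R=0)\big)+o(\theta).$$
Since $\psi(x)=o(x)$ as $x\downarrow0$, we get $\mathrm P(R=0)=0$ and $\psi\le0$.

Next remove the fraction $\theta$ of $K$ on a compact set $I\not\ni0$. The same expansion of the convolution exponential changes $J$ by $-\theta\int_I\psi(x)x^{-2}dK+o(\theta)$. By continuity, $\psi=0$ on $\operatorname{supp}K$. Clearly $\psi(0)=0$.

Finally, $\psi(s)+s^2/2$ is convex. So at every maximum of $\psi$ the derivative exists and vanishes, which gives the rest of (2). □

For such a maximizer we define
$$\xi=\frac1W\int x\,dK,\qquad \eta=q-\frac12,\qquad v=q-\frac\xi2,\qquad d=v-\frac Wq,$$
$$u=\eta+\frac\xi2=2q-\frac12-\frac Wq-d .$$
Replacing $S$ by $-S$ changes the sign of $u$, so we may assume $u\ge0$.

**Lemma 3.2.** We have $ER_+^2=Wv$, $d\ge0$, $pq\ge W$, and
$$W\ge q\xi-\tfrac12\xi^2, \tag{3}$$
$$\tfrac74-5W-\frac W{pq}-2\eta+4\eta^2+u^2-d\ \ge\ 0, \tag{4}$$
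$$\tfrac94-9W-\frac W{pq}+6\eta^2+u^2\ \ge\ 0. \tag{5}$$

**Proof:**
The largest point $a$ of $\operatorname{supp}K$ lies in $[\xi,q]$. The equality $\psi(a)=0$ gives $W\ge qa-a^2/2$, and (3) follows.

Put $\zeta=W^{-1}\int x^2dK\ge\xi^2$. By (2), the average of $\psi$ between $0$ and a support point $x$ is at least $-x^2/24$. Applying (1) to $(-s)_+$ and to its square, we obtain
$$ER_+^2=\int\Big(q-\frac x2\Big)dK=Wv,$$
$$ER_+^3=\int\frac2x\int_0^xE(R-s)_+\,ds\,dK(x)\ \ge\ W\Big(2W-q\xi+\frac\zeta4\Big).$$
The cumulants of $S$ then give
$$ES_+^2=W(1-v),\qquad ES_+^3\ge W\Big(2W+p\xi+\frac\zeta4\Big),\qquad ES^4=W(3W+\zeta).$$
By the Cauchy–Schwarz inequality, $W/q\le v$ and $W/p\le1-v$. Hence $d\ge0$ and $pq\ge W$.

For $\beta\in\{0,1\}$, expand the nonnegative quantity
$$\frac1WE\Big[\Big(S^2-(2-v)S+\frac Wp\Big)^2;S>0\Big]+\frac1WE\Big[\Big(R^2-(\beta+v)R+\frac{\beta W}q\Big)^2;R>0\Big].$$
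The third moments have nonpositive coefficients, so we may insert their lower bounds. The coefficient of $\zeta$ is then $-\beta/2$, so we may replace $\zeta$ by $\xi^2$. The result is
$$0\le\tfrac14-W+2\eta^2+u^2-2(2W-p^2)+\Big(1-v-\frac Wp\Big)+\beta\big(d-2(2W-q^2)\big).$$
This is (4) for $\beta=0$ and (5) for $\beta=1$. □

These inequalities force a gap in the support of $K$.

**Lemma 3.3.** We have $0.595<q<0.617$, $W<0.2$, $W/q>0.3014$, $q-\xi<0.0905$, and
$$\operatorname{supp}K\subset[-0.41,\,0.09]\cup[0.514,\,q].$$

**Proof:**
*Step 1: $q>0.58$.* From (5) and $1/(pq)\ge4+16\eta^2$ we get
$$u^2+3.06\,\eta^2>0.14. \tag{6}$$
The condition $u\ge0$ implies $q>0.45$. If $q\le0.58$, then $u<0.343$, which contradicts (6).

*Step 2: $q<0.617$.* Suppose not. Then $5+1/p>7.6$, and $pq\ge W$ gives $0.117\le\eta<0.26$. Inequality (4) can be written as
$$\tfrac54-3\eta+4\eta^2+\big(\eta+\tfrac\xi2\big)^2+\tfrac\xi2\ \ge\ W\big(5+\tfrac1p\big).$$
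For $\xi\le\frac12$ the left side is at most $\frac{25}{16}-\frac52\eta+5\eta^2<1.34$, while the right side exceeds $1.39$.

For $\frac12\le\xi\le q$, by (3), the left side minus $7.6(q\xi-\xi^2/2)$ must be nonnegative. This difference is convex in $\xi$. It is negative at $\xi=\frac12$ by the same estimates. At $\xi=q$ it equals $0.6125-5.55\eta+2.45\eta^2<0$. Both cases are therefore impossible.

*Step 3: $d<0.0345$.* Suppose not. If $q\le0.59$, then $u<0.334$, which contradicts (6).

Let $q\in[0.59,0.617]$. The left side of (4) can only grow when we lower $W$ to $0.1839$ and $d$ to $0.0345$, changing $u$ accordingly. The resulting function of $q$ is convex, since its second derivative is
$$8+2u'^2+2uu''-2W(q^{-3}+p^{-3})>8+12-2-9 .$$
Its values at the endpoints are $-0.00040\ldots$ and $-0.00029\ldots$, which contradicts (4).

*Step 4: the gap.* Put $M=2W/q$ and $g=M-q$, so that $0\le q-\xi=g+2d$. Inequality (3) says that $-gq\le(g+2d)^2$, which forces $g>-0.007$. Hence $M(M+0.007)>2W$, and so $M>0.6028$.

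Conditionally on $R>0$, the variable $R$ has mean $M/2$ and variance $Md/2$. Let $y>0$ be a support point. By (2), the event $0<R\le y$ has probability $y$, and the mean of $R$ on it is $y/2$. The Cauchy–Schwarz inequality for the conditional covariance of $R$ with this event gives
$$y(M-y)^2\le2Md\,(q-y). \tag{7}$$
Consequently $y(M-y)^2-0.069M(M+0.007-y)\le0$.

For $y=0.09$ and for $y=0.514$, this last expression is positive at $M=0.6028$ and increasing for larger $M$. Moreover, $y(M-y)^2/(M+0.007-y)$ is log-concave in $y\in(0,M)$. So there is no support point in $[0.09,0.514]$.

*Step 5: the remaining bounds.* By (6), $u>0.31$, so $\xi>0.38$. The largest support point $a$ therefore exceeds $0.514$. If $a=q$, then (7) gives $g=0$. Otherwise (7) and $(M-a)^2\ge4g(q-a)$ give $g\le Md/(2a)<0.0336M$.

In either case $M<0.639$ and $g<0.0215$. Hence $W<0.2$ and $q-\xi<0.0905$. Finally, $q(q+g)=2W$ gives $q>0.595$, so $p<0.41$. □

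**Theorem 3.1.** If $S$ is infinitely divisible with mean zero and finite variance, then
$$(E|S|)^2\le\frac2e\,ES^2 .$$
Equality holds exactly for multiples of the centred Poisson variable with parameter $\frac12$.

**Proof:**
Take a maximizer as above. Let $K_0$ and $K_1$ be the restrictions of $K$ to $[-0.41,0.09]$ and $[0.514,q]$, with masses $\tau^2$ and $W_1$. Write $S=T+U$ for the corresponding independent summands.

Here $U$ is a sum of $N$ jumps minus $\Lambda=\int x^{-1}dK_1$, where $N$ is Poisson with parameter $\lambda=\int x^{-2}dK_1$. Let $\pi_n=\mathrm P(N=n)$.

Since $W(q-\xi)=\int(q-x)\,dK\ge\tau^2(q-0.09)$, Lemma 3.3 yields
$$\tau^2<0.18\,W<0.036,\qquad 0.247<\frac{W_1}q\le\Lambda\le\frac{W_1}{0.514}<0.514. \tag{8}$$
Thus $U<0$ exactly when $N=0$, and $EU_+=\Lambda\pi_0$. As $\Lambda^2\le\lambda W_1$, we obtain
$$(EU_+)^2\le\lambda e^{-2\lambda}W_1\le\frac{W_1}{2e}.$$
Equality throughout requires $K_1$ to be a single atom and $\lambda=\frac12$. Since $E|S|=2ES_+$, it remains only to prove that $\tau=0$.

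Suppose $\tau>0$, and let $\Gamma(s)=E(U+s)_+-EU_+-s\,\mathrm P(U>0)$. Then
$$E\Gamma(T)=W-EU_+\ge W-\sqrt{W(W-\tau^2)}\ge\frac{\tau^2}2+\frac{\tau^4}{8W}>\tau^2(0.5+0.625\tau^2). \tag{9}$$

We now bound $\Gamma$ from above. Identity (1) applied to $U$ conditionally on $T$, together with (2), gives $E[U;S>0]=W_1$. Hence $W_1\le\Lambda\pi_0$. It follows that $\pi_0\ge0.514$ by (8), and that $\Lambda\le\pi_1$ because $\Lambda^2\le\lambda W_1$. Therefore
$$\Lambda\le\pi_1<0.3421,\qquad \mathrm P(N\ge2)<0.144 .$$
For $s\ge0$ we have $\Gamma(s)=\pi_0(s-\Lambda)_+$ and
$$\Gamma(-s)\le\pi_1(s+\Lambda-0.514)_++0.144\,(s+\Lambda-1.028)_+ .$$
If the last term is nonzero, then $s>0.68$ and
$$\Gamma(-s)\le0.4861s-0.1575\le0.38s^2. \tag{10}$$

*Case $\Lambda\ge\pi_0/2$.* Use $(s-c)_+\le s^2/(4c)$, the inequality $0.3421<2(0.514-0.3421)$, and (10). They give $\Gamma(s)\le s^2/2$ on the whole line, which contradicts (9).

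*Case $\Lambda<\pi_0/2$.* Now $\Lambda\le\min(\lambda,\frac12)e^{-\lambda}<0.304$. From $0.514\lambda\le\Lambda<e^{-\lambda}/2$ we get $\lambda<0.56$, so $\pi_1<0.32$. From $\lambda\ge\Lambda/q>0.4$ we get $\pi_0<0.671$. So for $s\ge0$,
$$\Gamma(s)\le0.671(s-0.247)_+,$$
and either (10) applies or $\Gamma(-s)\le0.32(s-0.21)_+$.

The polynomial $h(s)=s^4+0.32s^3+0.37s^2$ is convex and nonnegative. Its tangent at $0.39$ has slope $0.6718\ldots$ and vanishes at $0.243\ldots$. Its tangent at $-0.36$ has slope $-0.328\ldots$ and vanishes at $-0.208\ldots$. Also $h(-s)\ge0.38s^2$ for $s>0.68$. Thus $\Gamma\le h$, and
$$E\Gamma(T)\le3\tau^4+\int(x^2+0.32x+0.37)\,dK_0\le\tau^2(0.407+3\tau^2).$$
With (9) this gives $\tau^2>0.039$, which contradicts (8). □

**Corollary 3.1.** Let $S_m$ be a sum of $m$ iid. centred variables with finite variance. Then
$$(E|S_m|)^2\le c_m\,ES_m^2,\qquad\text{where } c_m=\frac2e\Big(1-\frac1{\sqrt{2\pi m}}\Big)^{-2}.$$

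**Proof:**
Let $N$ be an independent Poisson variable with parameter $m$. Then $S_N$ is infinitely divisible and has the same variance as $S_m$. By Jensen's inequality, $E|S_n|$ is nondecreasing in $n$ and $E|S_n|/n$ is nonincreasing. Therefore
$$E|S_N|\ge E\min(N/m,1)\cdot E|S_m|=\big(1-\mathrm P(N=m)\big)E|S_m| .$$
Now use $\mathrm P(N=m)\le(2\pi m)^{-1/2}$ and Theorem 3.1. □

## 4. Optimal bound for the mean squared error

**Lemma 4.1.** For every algorithm and all $i\ne j$ we have $E\Delta_i\Delta_j\le\dfrac{c_m}{4m}$.

**Proof:**
Condition on the other parts, and write $\mathbf z_i=(z_1,\dots,z_m)$ and $\mathbf z_j=(w_1,\dots,w_m)$. Let $a(z;\mathbf z_j)$ be the loss of $f_i$ at $z$, and let $b(w;\mathbf z_i)$ be the loss of $f_j$ at $w$. Define
$$A(z,w)=\frac1m\sum_{l=1}^mE[a(z;\mathbf z_j)\mid w_l=w],\qquad B(z,w)=\frac1m\sum_{n=1}^mE[b(w;\mathbf z_i)\mid z_n=z].$$
Let $C_z$ and $C_w$ subtract the mean over $z$ and over $w$ respectively. They are commuting orthogonal projections of $L^2(\rho\otimes\rho)$.

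Given $z_n$ and $w_l$, the $n$-th term of $\Delta_i$ and the $l$-th term of $\Delta_j$ are independent. Averaging over $n$ and $l$, we obtain
$$E\Delta_i\Delta_j=\langle C_zA,C_wB\rangle=\langle C_wA,C_zB\rangle\le\|C_wA\|\,\|C_zB\| .$$
Fix $z$ and put $g=C_wA(z,\cdot)$. Since $0\le a\le1$, Corollary 3.1 gives
$$m\|g\|^2=E\Big[a(z;\mathbf z_j)\sum_lg(w_l)\Big]\le\frac12E\Big|\sum_lg(w_l)\Big|\le\frac12\sqrt{c_mm}\,\|g\| .$$
Hence $\|C_wA\|^2\le c_m/(4m)$. The same bound holds for $C_zB$. □

**Theorem 4.1.** For all $m\ge1$ and $k\ge2$, every algorithm and every loss with values in $[0,1]$,
$$E\Delta^2\le\frac1{4m}\Big(\frac1k+\frac{k-1}k\,c_m\Big).$$
For every $k\ge2$,
$$\lim_{m\to\infty}4m\,\sup E\Delta^2=\frac1k+\frac{k-1}k\cdot\frac2e . \tag{11}$$
The limit is the same if only the 0-1 loss is allowed.

**Proof:**
The inequality follows from $E\Delta_j^2\le\frac1{4m}$ and Lemma 4.1. It remains to construct algorithms that attain (11).

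Let examples be uniform on $X=\{+,-\}\times\{1,\dots,L\}$, and let the correct decision always be $0\in Y=\{0,1\}$. Form a random family $\mathcal F$ of $k$-element subsets of $X$. Each subset whose elements all have the same sign is included independently with probability $\theta=\frac12(2/m)^{k-1}$.

The algorithm cuts its input into $k-1$ consecutive blocks of length $m$. It calls $x$ *covered* if $x$, together with some choice of one example from each block, forms a member of $\mathcal F$. Its classifier returns $1$ on uncovered points of sign $+$ and on covered points of sign $-$. It returns $0$ elsewhere.

We average over $\mathcal F$ and first let $L\to\infty$. The $km$ examples are then distinct with probability tending to one. Condition on such a sample, and let $n_j^\pm$ count the two signs in $\mathbf z_j$. Points outside the training sample of $f_j$ are uncovered independently, with probability
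$$r_j^\pm=(1-\theta)^{\prod_{l\ne j}n_l^\pm}$$
according to their sign. So $\mathcal E(f_j)$ converges in $L^2$ to $\frac12(1+r_j^+-r_j^-)$. In the limit, the conditional mean of $\Delta_j$ is
$$\mu_j=\Big(\frac{n_j^+}m-\frac12\Big)(1-r_j^+-r_j^-).$$

Take test points in $\mathbf z_i$ and $\mathbf z_j$ with $i\ne j$. If their signs differ, their losses are conditionally independent. If their signs agree, the conditional covariance of the losses is
$$r_i^\pm r_j^\pm\Big((1-\theta)^{-\prod_{l\ne i,j}n_l^\pm}-1\Big)\ge r_i^\pm r_j^\pm\,\theta\prod_{l\ne i,j}n_l^\pm .$$
Summing over the pairs of test points, we get
$$\lim_{L\to\infty}4m\,E\Delta_i\Delta_j\ \ge\ 4m\,E\mu_i\mu_j+E\sum_\pm r_i^\pm r_j^\pm\prod_{l=1}^k\frac{2n_l^\pm}m .$$

Now let $m\to\infty$. In probability, $2n_l^\pm/m\to1$ and $r_l^\pm\to e^{-1/2}$. By Fatou's lemma, the last term has lower limit at least $2/e$.

The variables $\sqrt m\,(n_l^+/m-\frac12)$ are independent and centred, with bounded fourth moments. The other factor of $\mu_l$ converges boundedly to a constant. Hence $4mE\mu_i\mu_j\to0$.

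Finally, $4mE\Delta_j^2=4E[\mathcal E(f_j)(1-\mathcal E(f_j))]\to1$. For each $m$ we take $L$ large and fix a family $\mathcal F$ for which $E\Delta^2$ is at least its average. These deterministic algorithms attain (11). □

Table 1 gives the constant. It also gives the size of a single test set with the same worst-case mean squared error.

**Table 1.** The limit (11) and the equivalent test size

| $k$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| limit (11) | 0.868 | 0.824 | 0.789 | 0.762 | 0.736 |
| equivalent test size | $1.15m$ | $1.21m$ | $1.27m$ | $1.31m$ | $1.36m$ |

## 5. Bounds for the reliability

Put $\varepsilon=t/(2\sqrt m)$ with $t>0$ fixed. By the central limit theorem, the optimal one-sided bound for Validation [6, Theorem 3.1] tends to $Q(t)$ as $m\to\infty$. We compare it with
$$\delta_k(m,\varepsilon)=\sup\mathrm P(\Delta>\varepsilon).$$

**Lemma 5.1.** If $\varphi$ is convex and Lipschitz, then
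$$\limsup_{m\to\infty}\ \sup_k\ \sup E\varphi(2\sqrt m\,\Delta)\le E\varphi(G).$$

**Proof:**
By Jensen's inequality it suffices to treat one $\Delta_j$, conditionally on $f_j$. Replacing the losses by Bernoulli variables with the same mean can only increase the expectation. Along any subsequence on which these means converge, the normalized sums converge in law to $\sigma G$ with $0\le\sigma\le1$. Their second moments are bounded, and $E\varphi(\sigma G)\le E\varphi(G)$. □

**Lemma 5.2.** Let $h_l$, $l\in\mathbb Z_N$, be classifiers whose vector of losses has a law invariant under cyclic shifts. Put $H_j=\max_l\big(\mathcal E(h_l)-\mathcal E_{\mathbf z_j}(h_l)\big)$. After an independent attribute is added to the examples, there are an algorithm and an event of probability $1/N$, independent of $(H_1,\dots,H_k)$, on which $\Delta_j=H_j$ for all $j$.

**Proof:**
Let the new attribute be uniform on $\mathbb Z_N$. Let $I_j$ be the first index attaining $H_j$, counting cyclically from the attribute of the first example in $\mathbf z_j$. By symmetry, $I_j$ is uniform and independent of $H_j$.

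The algorithm computes these indices for the blocks of its input and returns $f_j=h_l$ with $l=-\sum_{i\ne j}I_i$. On the event $\sum_iI_i=0$ we have $f_j=h_{I_j}$ for every $j$. □

**Theorem 5.1.** Let $k\ge2$. Then $2\sqrt m\,\sup E|\Delta|\to\sqrt{2/\pi}$, as for a single Validation. Moreover, for all sufficiently small $t>0$,
$$\liminf_{m\to\infty}\delta_k\Big(m,\frac t{2\sqrt m}\Big)>Q(t).$$

**Proof:**
Use the construction of Lemma 5.2 with two complementary binary classifiers of error $\frac12$. Outside the event of the lemma, $\Delta_j=-H_j$ for all $j$. Thus $2\sqrt m\,\Delta$ converges in law to $\pm\frac1k\sum_j|G_j|$, where the sign is fair and independent of the iid. normal variables $G_j$.

Together with Lemma 5.1, this proves the first claim. The limit of $\mathrm P(2\sqrt m\,\Delta>t)$ is $\frac12-O(t^k)$, whereas $Q(t)=\frac12-t/\sqrt{2\pi}+o(t)$. This proves the second. □

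**Theorem 5.2.** Let $\delta^*(m,t)=\sup_k\delta_k\big(m,t/(2\sqrt m)\big)$, and let $\gamma$ be Euler's constant. Then
$$(e^\gamma-o(1))\,Q(t)\le\liminf_{m\to\infty}\delta^*(m,t)\le\limsup_{m\to\infty}\delta^*(m,t)\le e\,Q(t),$$
where $o(1)\to0$ as $t\to\infty$. The lower bound already holds for the 0-1 loss.

**Proof:**
Take $N$ classifiers whose losses are independent fair bits. Lemma 5.2 and the law of large numbers give
$$\liminf_{k\to\infty}\delta_k(m,\varepsilon)\ge\frac1N\qquad\text{whenever }\varepsilon<EH_1. \tag{12}$$
As $m\to\infty$, $2\sqrt m\,EH_1$ tends to $a_N$, the expected maximum of $N$ independent standard normal variables.

Define $b_N$ by $NQ(b_N)=1$. Convergence of means in the Gumbel limit theorem [10] gives $a_N=b_N+(\gamma+o(1))/b_N$. Hence $NQ(a_N)\to e^{-\gamma}$. For the least $N$ with $a_N>t$ we have $Q(t)\le Q(a_{N-1})=(e^{-\gamma}+o(1))/N$. The lower bound now follows from (12).

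For the upper bound put $w=-Q(t)/Q'(t)$ and $\varphi(s)=(s-t+w)_+/w$. This function is at least $1$ for $s\ge t$. Log-concavity gives $Q(s)\le Q(t)e^{-(s-t)/w}$, so
$$E\varphi(G)=\frac1w\int_{t-w}^\infty Q(s)\,ds\le e\,Q(t).$$
Now apply Lemma 5.1. □

**Remark 5.1.** The failure occurs within the range of the published tables. For $\varepsilon=0.01$ and $\delta=0.05$, Table 1 of [6] prescribes $m=6864$.

Tusnády's inequality [4] couples a binomial variable $B$ with parameters $m,\frac12$ to $G$ so that $|B-\frac m2-\frac{\sqrt m}2G|\le1+G^2/8$. Take $N=15$. Then $a_{15}=1.735\ldots$ and $E\max_lG_l^2\le\sqrt{45}$, so
$$m\,EH_1\ge\frac{\sqrt m}2\,a_{15}-1-\frac{\sqrt{45}}8>69>m\varepsilon .$$
By (12), with sufficiently many parts the probability of failure can exceed $0.066$. Yet each single Validation fails with probability at most $0.05$.

## 6. Remarks

The closest work on the variance is [12] and [13]. These papers give sharp bounds relative to the variance of the algorithm's own losses. Expanding the covariance over pairs of test points, as at the start of Lemma 4.1, also appears in [13]. For arbitrary algorithms the relative bound allows no gain over one Validation [12, Corollary 3(c)]. Theorem 4.1 uses the range of the loss instead. It shows that an algorithm which gains nothing has hold-out variance at most $(2/e+o(1))/(4m)$.

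Theorem 3.1 has two predecessors. For symmetric laws the optimal constant is $2/\pi$ [7]. Li and Prokhorov [8] maximize $(E|S_m|)^2/ES_m^2$ over two-point laws and obtain $2(1-\frac1{2m})^{2m-1}$. They also state that two-point laws are extremal among all laws. Our inequality is the limiting form of that statement, so its constant is already implicit in their work. We have not verified their reduction to two points, and our proof is independent of it.

Variation of the Lévy characteristics is a method used in [11]. The modular sum in Lemma 5.2 is the familiar device from hat-guessing puzzles. Passing from convex bounds to tails with a factor $e$ is standard, see [2].

The lower bounds use the order of the training sample when $k\ge3$. For $k=2$ the algorithm in Theorem 4.1 ignores the order, so $\frac12+\frac1e$ is optimal for order-invariant algorithms as well. We have not determined the exact worst-case mean squared error for fixed $m$, nor the exact factor between $e^\gamma$ and $e$ in Theorem 5.2.
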